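# The Cost of Shaping Rewards to meet ω-regular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of replacing a hard ω-regular constraint on an unknown Markov Decision Process (MDP) by a discounted reward. The designer knows the $n$ states and a lower bound on the nonzero transition probabilities, and may use any bounded, randomized, history-dependent reward. Its optimal policies must satisfy the constraint with probability 1 and be $\epsilon$-optimal for the original reward. We prove a dichotomy. Safety constraints need a constant number of memory states. Every other ω-regular constraint can be shaped, but needs $2^{\Theta(n)}$ memory states, and the resulting action values must be resolved to accuracy $2^{-2^{\Theta(n)}}$. Raising the discount factor does not help unless the effective horizon becomes exponential. We then show that both barriers fall if the reward mechanism may reset the environment during training. Polynomially many memory states and singly exponential accuracy then suffice for every ω-regular constraint. For transition probabilities of bounded bit length, the same construction reduces exact maximization of the satisfaction probability to a discounted problem of polynomial size, at any fixed discount factor.

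## 1 Introduction

Reinforcement learning algorithms maximize discounted rewards, while safety-critical systems come with requirements that must hold with certainty. Reward shaping bridges the two. The designer changes the reward so that its optimal policies meet the requirement, and then runs a standard algorithm. For safety requirements, a large penalty on unsafe states is enough (Miller et al., 2024).

Zeitler et al. (2024) extend this approach to hard ω-regular constraints. They attach a step counter to the MDP and charge a penalty at a deadline. In the worst case their counter has exponentially many values and their penalty is doubly exponential. Moreover, the optimization must be restricted to a special class of policies, and without that restriction the reduction fails (Example A.1). They also identify the scale of the penalty as a possible cause of unstable training. This raises the question of whether a better reward could make ω-regular constraints as easy as safety.

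We answer this question for all bounded rewards that can be computed from the history of a run, that is, for *reward machines*. We measure two costs. The first is the number of memory states. The second is the *margin*: with rewards scaled to $[-1,1]$, how suboptimal may each action be before the guarantee is lost? Fix the constraint, the action set, the discount factor, $\epsilon$, and a lower bound $p\le 1/3$ on nonzero transition probabilities. The worst-case costs for $n$-state MDPs are as follows.

| Constraint | Memory states | Margin |
|---|---|---|
| Safety | $O(1)$ | at least $2^{-O(n)}$ |
| Any other ω-regular constraint | $2^{\Theta(n)}$ | $2^{-2^{\Theta(n)}}$ |
| Any ω-regular constraint, with resets | $n^{O(1)}$ | at least $2^{-n^{O(1)}}$ |

The first row is essentially known. Our main result is the pair of lower bounds in the second row (Section 3). The memory bound holds however large the penalties are, and the margin bound holds even with infinite memory. Neither uses the original reward, so both also apply when the specification is the only objective. Section 4 gives matching upper bounds, with no restriction on policies.

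Next, we allow the machine to send the environment back to its initial state during training (Section 5). With this one addition, a machine of polynomial size can enforce any restriction on actions that is computable in polynomial time from the unknown transition graph. If the probabilities have bounded bit length, the restriction may depend on them too. These are results about reductions and do not give a sample-efficient learner. The margin remains exponentially small, and we show that it must.

**Related Work** The closest negative result is Theorem 1 of Alur et al. (2021), which says that no discounted reward machine preserves optimality for reachability, or for safety, on all MDPs with a given state space. Its proof lets transition probabilities tend to zero, as do the learning impossibility results of Yang et al. (2022). It says nothing once $p$ is known, and it does not separate safety from other properties.

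Hahn et al. (2019) and Bozkurt et al. (2020) give small rewards for ω-regular objectives that are correct when their parameters are close enough to 1. Our lower bound shows that every small reward machine needs an exponentially long horizon. Le et al. (2024) translate ω-regular objectives to *average* rewards, using a machine that records the transitions it has seen. Section 4 borrows their idea of giving the agent a fresh start after each discovery. Voloshin et al. (2022) and Wagner et al. (2025) learn under logical constraints by estimating the MDP from a generative model. Such algorithms are not subject to our lower bound.

Our proofs use several known tools. The lower bound is in the spirit of the polynomial method (Nisan & Szegedy, 1994) and uses the classical Blaschke product argument for rational functions with restricted poles (see Borwein & Erdélyi, 1995). Section 5 combines spot checks of a circuit, as in space-bounded games (Condon, 1989), with payments that reward truthful reports (Brier, 1950; Azar & Micali, 2012). One of its tests uses the tent map expansion of the square function (Yarotsky, 2017). That test is an MDP version of a Klee–Minty cube with an exponential shadow (Gärtner et al., 2013).

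## 2 Markov Decision Processes and Reward Machines

**Notation.** $\mathcal D(S)$ is the set of distributions on $S$. Throughout, $\gamma\in(0,1)$ is the discount factor, $H=1/(1-\gamma)$ is the effective horizon, and $\epsilon\in(0,1]$.

**Markov Decision Process (MDP).** A *frame* $F=(Q,A,q_0,\lambda)$ consists of a set $Q$ of $n$ states, a finite set $A$ of at least two actions, an initial state, and a labeling $\lambda:Q\to\Sigma$. An MDP on $F$ is given by a function $\Delta:Q\times A\to\mathcal D(Q)$. We write $\mathcal M(F,p)$ for the MDPs on $F$ whose nonzero transition probabilities are all at least $p$. Policies may be randomized and history dependent. For a reward $r:Q\times A\to[0,1]$, the expected discounted reward of a policy $\sigma$ is $J(\sigma)$.

**ω-regular Properties.** A constraint is an ω-regular set $T\subseteq\Sigma^\omega$. It is a *safety* property if every word outside $T$ has a prefix with no extension in $T$. Reachability $\Diamond S$ and fairness $\Box\Diamond S$, for $\emptyset\ne S\subsetneq\Sigma$, are not safety properties. A policy is *feasible* if the label sequence belongs to $T$ with probability 1. An MDP is feasible if it has a feasible policy.

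We represent $T$ by a deterministic parity automaton with $d$ states, which accepts when the largest priority seen infinitely often is even. Its product with the MDP has a state set $X$ of size $N=nd$.

**Proposition 2.1** (Chatterjee et al., 2004; Baier & Katoen, 2008, Chapter 10). *A finite MDP with a parity condition has a deterministic, stationary policy $\sigma_g$ that maximizes the acceptance probability from every state. This policy and the maximal probabilities are computable in polynomial time. The set $W$ of states where the maximum is 1, and a deterministic, stationary policy attaining it on $W$, are computable in polynomial time from the transition graph alone.*

Feasible policies stay in $W$ almost surely. At a state outside $W$, every action has a successor outside $W$.

**Reward Machines.** We use a general form of the reward machines of Toro Icarte et al. (2018). A machine $R$ has a finite or countable set $U$ of memory states, an initial memory state, an update function $U\times Q\times A\times Q\to\mathcal D(U)$, and a reward function $U\times Q\times A\times Q\to[-1,1]$. The *shaped MDP* $M\times R$ has states $Q\times U$, actions $A$, and the machine's reward discounted by $\gamma$. A policy for $M\times R$ is run on $M$ by simulating $R$. Up to scaling, this model covers every bounded history-dependent reward, and the unfolding of Zeitler et al. (2024).

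**Greedy Policies.** Let $V(x)$ and $V(x,a)$ be the optimal state and action values of $M\times R$. A policy is *$\eta$-greedy* if, almost surely, every action it plays satisfies $V(x,a)\ge V(x)-\eta$. The 0-greedy policies are exactly the optimal ones. Maximizing any estimate of the action values with error at most $\eta/2$ gives an $\eta$-greedy policy. Summing the Bellman equation along a run shows that an $\eta$-greedy policy loses at most $\eta H$ in shaped reward.

**Reward Shaping Problem.** A machine *enforces $T$ on $\mathcal M(F,p)$ with margin $\eta\ge0$* if, for every feasible $M\in\mathcal M(F,p)$, every $\eta$-greedy policy of $M\times R$ is feasible. It *$\epsilon$-shapes* $(T,r)$ with margin $\eta$ if each such policy $\sigma$ also satisfies
$$J(\sigma)\ \ge\ \sup_{\sigma'\text{ feasible}}J(\sigma')-\epsilon .$$
The machine may depend on $F,p,T,r,\gamma$ and $\epsilon$, but not on $\Delta$.

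## 3 Lower Bounds for Reward Shaping

**Theorem 3.1.** *Let $T$ be an ω-regular property that is not a safety property. For every action set and every $\ell\ge1$ there is a frame $F_\ell$ with $O_T(\ell)$ states such that the following holds for all $p\in(0,1/3]$ and $\gamma\in(0,1)$. Every reward machine that enforces $T$ on $\mathcal M(F_\ell,p)$ with margin $\eta\ge0$ satisfies*
$$|U|>\Lambda\quad\text{and}\quad \eta<6H^2\,3^{-\Lambda},\qquad\text{where }\ \Lambda=\frac1{\sqrt{8H}}\left(\frac{1-p}{p}\right)^{\ell/2}.$$
*For reachability and fairness, $F_\ell$ has $4\ell+8$ states.*

*Proof Sketch.* We build a Markov chain, called a ladder, with a parameter $t$. It violates $T$ when $t=0$ and satisfies $T$ almost surely when $t\in[\delta,1]$. Here $\delta$ is exponentially small, although all nonzero transition probabilities are at least $p$. The agent chooses between two mixtures of two ladders each, and must reject a mixture that contains a bad ladder. This forces the shaped value of some ladder to change more between $0$ and $\delta$ than over all of $[\delta,1]$. That value is a rational function of $t$ of degree at most $|U|$, and discounting keeps its poles away from $[\delta,1]$. Such a function can change so abruptly only if its degree is large and the change is tiny. Details are in Appendices B.1 and B.2. $\square$

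In particular, $8|U|^2H>2^\ell$. The theorem holds for every $\gamma$, so it also binds a designer who is free to choose the discount factor. Products with nondeterministic automata add actions and are not reward machines in our sense. They add none for fairness, however, so a general scheme built on them is still subject to the bound.

## 4 Reward Shaping for Unrestricted Policies

It is not evident that reward machines can enforce constraints beyond safety at all when $\gamma$ is fixed. An agent close to a deadline will accept a risk of permanent failure to avoid an imminent penalty (Example A.1). Our construction removes this incentive by holding the agent to its earlier choices.

**Theorem 4.1.** *Fix $T,A,p,\gamma$ and $\epsilon$. For every $n$-state frame $F$ and reward $r$, some deterministic reward machine with $2^{O(n)}$ states $\epsilon$-shapes $(T,r)$ on $\mathcal M(F,p)$ with margin $2^{-2^{O(n)}}$. If $T$ is a safety property, $O(1)$ states and margin $2^{-O(n)}$ are achievable.*

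*Proof Sketch.* The machine pays $r$ during an initial period. After that, it records the first action played at each state of $X$ and punishes any later change. Each newly recorded state restarts a long clock. When the clock expires, the machine checks the parity condition on the second half of the elapsed interval. The agent thus makes each real decision with a full clock ahead of it. Details are in Appendix B.3. $\square$

Padding $F_\ell$ with unreachable states and combining the two theorems gives the dichotomy.

**Corollary 4.2.** *Fix $T,A,\gamma,\epsilon$ and $p\le1/3$. Reward machines of polynomial size $\epsilon$-shape $(T,r)$ for all frames and rewards if and only if $T$ is a safety property. For every other $T$, in the worst case over $n$-state frames and rewards, the least number of memory states is $2^{\Theta(n)}$ and the best margin is $2^{-2^{\Theta(n)}}$.*

## 5 Reward Shaping with Resets

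A *resetting machine* is a reward machine whose update may also return the environment to $q_0$. It has no other control over the environment, and the action set is unchanged. A policy is *deployed* by running it with each update of the machine conditioned on not resetting. We require this conditioning to be defined along all runs without a reset. A deployed policy is an ordinary policy for $M$, and for resetting machines the requirements of Section 2 are imposed on deployed policies.

Call an edge $(q,a,q')$ *live* if $q$ is reachable from $q_0$ and $\Delta(q,a)(q')>0$. We consider two settings.

- **(G)** $M\in\mathcal M(F,p)$ and $b=\lceil\log_2(1/p)\rceil$. The *description* of $M$ is its set of live edges.
- **(P)** All transition probabilities are rationals with denominators at most $2^b$. The *description* of $M$ lists the live edges with their probabilities.

Fix a deterministic automaton with state set $Y$ that reads the transitions of $M$. A *shield* is a Boolean circuit $C$ that reads the description of $M$ and outputs a nonempty set of allowed actions for each $(q,y)\in Q\times Y$. Ordinarily a shield is computed from a known model and blocks actions directly (Alshiekh et al., 2018). The next theorem enforces it through rewards, without access to its input.

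**Theorem 5.1.** *In either setting, for every shield $C$ and all $r,\gamma,\epsilon$, there are a resetting machine and a number $\eta>0$, both independent of $\Delta$, with the following properties.*

1. *The number of memory states is polynomial in $n,|A|,|Y|,|C|,b$ and $\log(H/\epsilon)$. The quantity $\log(1/\eta)$ is polynomial in these parameters and $\log(1/\gamma)$.*
2. *For every $M$ in the setting, every deployed $\eta$-greedy policy plays only allowed actions, and its reward $J$ is within $\epsilon$ of the supremum over policies that play only allowed actions.*

*Proof Sketch.* After each action, with a small probability, the machine resets and asks the agent to justify that action. The two walk down the circuit to a single input bit. The machine tests this bit with a few random walks from $q_0$. The test has value almost zero when the claimed bit is correct, and value at most $-1$ otherwise. Details are in Appendix B.4. $\square$

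**Corollary 5.2.** *For every ω-regular $T$ there are resetting machines, of size polynomial in $n,|A|,d,b,H$ and $\log(1/\epsilon)$ and with singly exponential margin, that achieve the following.*

1. *In setting (G), the machine $\epsilon$-shapes $(T,r)$.*
2. *In setting (P), whether or not $M$ is feasible, every deployed greedy policy satisfies $T$ with exactly the maximal probability, and is $\epsilon$-optimal for $r$ among the policies that do so.*

Part 2 is a discounted version of the lexicographic problem of Voloshin et al. (2022). With $r=0$ and $\gamma=1/2$, it is an exact reduction of polynomial size from ω-regular objectives to discounted rewards with effective horizon 2. In setting (P), Theorem 5.1 likewise applies to any criterion for which an optimal deterministic, stationary policy is computable in polynomial time, such as long-run average reward.

The margin cannot be made polynomial.

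**Proposition 5.3.** *For $p\le1/3$, a resetting machine that enforces $\Box\Diamond S$ on $\mathcal M(F_\ell,p)$ has margin less than $2H^2(p/(1-p))^\ell$.*

Corollary 5.2 and Proposition 5.3 are proved in Appendix B.5. We leave open whether additional actions alone, without resets, can give polynomial size.

## A Deadlines encourage gambling

**Example A.1.** Let $M$ have an initial state $q_0$, an absorbing goal, and an absorbing trap. Let $r=0$, and require the goal to be visited infinitely often. At $q_0$, action $\mathtt a$ reaches the goal with probability $1/3$ and otherwise stays. Action $\mathtt b$ reaches the goal or the trap with probability $1/2$ each. A feasible policy must always play $\mathtt a$ at $q_0$.

The unfolding of Zeitler et al. (2024) has parameters $1\le o<m$ and $\xi\in(0,1)$. From time $o$ on, each visit to the goal cancels a penalty with probability $\xi$. If it has not been cancelled, the penalty is charged at time $m$. A feasible policy is still at $q_0$ at time $m-2$ with positive probability. There, $\mathtt a$ avoids the penalty with probability $\xi/3$ and $\mathtt b$ avoids it with probability $\xi/2$. So for all parameters and every positive penalty, no unrestricted optimal policy is feasible. Their restriction to $k$-memory policies is therefore necessary.

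## B Proofs of results from Sections 3, 4 and 5

### B.1 Preliminaries

**Lemma B.1.** *If $T$ is ω-regular and not a safety property, there are finite words $w_1,\dots,w_4$, with $w_1,w_2,w_4$ nonempty, such that $w_1w_2^\omega\notin T$ and $w_1w_2^iw_3w_4^\omega\in T$ for all $i\ge0$.*

*Proof.* The words outside $T$ all of whose prefixes extend into $T$ form a nonempty ω-regular set. It therefore contains a word $w_1w_2^\omega$. After replacing $w_1$ by some $w_1w_2^i$ and $w_2$ by a power, $w_1$ is nonempty and the parity automaton is in the same state after $w_1$ and after $w_1w_2$. The language of that state is nonempty, so it contains a word $w_3w_4^\omega$. $\square$

For reachability and fairness, $w_1,w_2,w_4$ can be single letters and $w_3$ empty.

**Lemma B.2.** *Let $\delta\in(0,1)$ and $\Lambda=(8H\delta)^{-1/2}$. Let a real vector $\beta(t)\in\ell^\infty(U)$ and a real operator $K(t)$ on $\ell^\infty(U)$ be affine in $t$, with $\|\beta(t)\|\le H$ and $\|K(t)\|\le\gamma$ for $t\in[0,1]$. Let*
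$$f(t)=c+\nu\,(I-K(t))^{-1}\beta(t),$$
*where $c$ and the row vector $\nu$ are real, $|c|\le1/2$ and $\|\nu\|_1\le\gamma/2$. Write $f([\delta,1])=[\mu-h,\mu+h]$ and $D=|f(0)-\mu|$. If $D>3h$, then $|U|>\Lambda$ and $D\le6H^23^{-\Lambda}$.*

*Proof.* Put $\phi(x)=(1-x)/(1+x)$, $s=\sqrt\delta$ and $g=\sqrt{\phi(\gamma)}$, so that $\gamma=\phi(g^2)$. Since $\Lambda_0=g/(2s)\ge\Lambda$, it suffices to prove both bounds with $\Lambda_0$. On $[0,1]$ we have $|f|\le(1+\gamma H^2)/2\le H^2/2$. Hence $|\mu|\le H^2/2$ and $D\le H^2$, and both bounds are immediate if $\Lambda_0<1$. Assume from now on that $s\le g/2$.

*Change of variable.* For complex $z\neq0$, set
$$\zeta=-\frac{(1-z)^2}{4z},\qquad t(z)=(1-\zeta)\delta+\zeta,\qquad G(z)=f(t(z))-\mu .$$
The unit circle is mapped onto $[\delta,1]$, so $|G|\le h$ there. The point $z_0=\phi(s)$ is mapped to $0$, so $|G(z_0)|=D$. If $|z|=\phi(x)$, then
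$$|\zeta|+|1-\zeta|=\frac{1+|z|^2}{2|z|}=\frac1{\phi(x^2)} .$$
We have $K(t(z))=(1-\zeta)K(\delta)+\zeta K(1)$, and likewise for $\beta$. The Neumann series therefore shows that $G$ is holomorphic on a neighborhood of $\{\phi(g)<|z|\le1\}$, and that
$$\big\|(I-K(t(z)))^{-1}\beta(t(z))\big\|\le\frac{H}{\phi(x^2)-\gamma}\qquad\text{if }|z|=\phi(x),\ 0\le x<g. \tag{1}$$
Below we use twice that $-\ln\phi$ is convex on $[0,1)$ and vanishes at $0$.

*Bound on $|U|$.* Suppose $m=|U|$ is finite. By Cramer's rule, $f$ is a ratio of polynomials of degree at most $m$. It thus has at most $m$ poles on the Riemann sphere, counted with multiplicity. The map $z\mapsto t(z)$, with $0\mapsto\infty$, is injective on the open unit disc. So $G$ has at most $m$ poles $a_i$ in the disc, and $|a_i|\le\phi(g)$ for each of them.

The function $G(z)\prod_i\frac{z-a_i}{1-\bar a_iz}$ is holomorphic on the closed disc. It has modulus at most $h$ on the circle, and hence at $z_0$. Each factor satisfies
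$$\left|\frac{z_0-a_i}{1-\bar a_iz_0}\right|\ \ge\ \frac{z_0-|a_i|}{1-|a_i|z_0}\ \ge\ \frac{\phi(s)-\phi(g)}{1-\phi(s)\phi(g)}\ =\ \phi(s/g)\ \ge\ \phi(1/2)^{2s/g}\ =\ 3^{-1/\Lambda_0}.$$
Thus $D\,3^{-m/\Lambda_0}\le h<D/3$, which gives $m>\Lambda_0$.

*Bound on $D$.* Since $g^2/(1+g^2)=(1-\gamma)/2$,
$$\phi(g^2/4)-\gamma=\frac{3g^2/2}{(1+g^2/4)(1+g^2)}\ge\frac3{5H}.$$
By (1), on the circle $|z|=\phi(g/2)$ we have $|G|\le\frac12+\frac56H^2+\frac12H^2\le2H^2$. On the unit circle $|G|\le D/3$. Hadamard's three circles theorem gives
$$D\le(D/3)^{1-\theta}(2H^2)^\theta,\qquad\text{where }\ \theta=\frac{\ln\phi(s)}{\ln\phi(g/2)}\le\frac{2s}g=\frac1{\Lambda_0}.$$
Rearranging, $D\le6H^23^{-1/\theta}\le6H^23^{-\Lambda_0}$. $\square$

### B.2 Lower Bounds

*Proof of Theorem 3.1.* Take the words of Lemma B.1 and two distinct actions $\mathtt a,\mathtt b$. Let $\delta=(p/(1-p))^\ell$, so that $\Lambda=(8H\delta)^{-1/2}$.

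*The frame.* It has the following parts.

- A *stem*, which is a path labeled $w_1$ from $q_0$ to a last state $q_*$.
- A *goal* lasso labeled $w_3w_4^\omega$ and a *trap* lasso labeled $w_1w_2^\omega$.
- Four *ladders*. Each has rungs $0,\dots,\ell$, and each rung is a path labeled $w_2$.

This gives $O_T(\ell)$ states, and $4\ell+8$ for reachability and fairness.

*The transitions.* In the two lassos, every action moves forward. Inside the stem and inside each rung, $\mathtt a$ moves forward. At $q_*$, action $\mathtt a$ enters rung 0 of ladder 1 or 2, and $\mathtt b$ enters rung 0 of ladder 3 or 4, each with probability $1/2$.

Each ladder has its own parameter $t\in[0,1]$. Define
$$\pi_i(t)=(1-t)p^i+t(1-p)^i\quad(0\le i\le\ell),\qquad \pi_{\ell+1}(t)=t(1-p)^{\ell+1}.$$
At the end of rung $i$, action $\mathtt a$ climbs to rung $i+1$ with probability $\pi_{i+1}/\pi_i$ and otherwise falls to the start of rung 0. Climbing from rung $\ell$ enters the goal lasso. Every remaining state-action pair leads to the state of the trap lasso that continues the word $w_1w_2^\omega$.

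For $i<\ell$, the climbing probability lies in $[p,1-p]$. For $i=\ell$ it is $0$ when $t=0$. When $t\ge\delta$ it lies in $[(1-p)/2,\,1-p]\subseteq[p,1-p]$, because $t(1-p)^\ell\ge p^\ell$. So the MDP belongs to $\mathcal M(F_\ell,p)$ whenever all four parameters lie in $\{0\}\cup[\delta,1]$. Every run that enters a ladder with $t=0$ violates $T$. Playing $\mathtt a$ in a ladder with $t\ge\delta$ satisfies $T$ almost surely.

*The value of a ladder.* Fix a machine that enforces $T$ with margin $\eta$. Choose a memory state $u_*$ that has positive probability at $q_*$ when the stem is traversed with $\mathtt a$. This choice does not depend on the parameters, and every feasible policy reaches $x_*=(q_*,u_*)$ with positive probability.

Consider an agent that plays $\mathtt a$ in the ladders and plays optimally in the goal lasso. Let $f_j(t)$ be half of its expected shaped reward from $x_*$, given that it enters ladder $j$ and this ladder has parameter $t$.

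An *excursion* starts at rung 0 and ends with a fall or with entry to the goal. The possible excursions have probabilities $\pi_i-\pi_{i+1}$ for $0\le i\le\ell$, and $\pi_{\ell+1}$. All of these are affine in $t$. Given the excursion, the behavior of the machine does not depend on $t$. Neither do the optimal values in the goal lasso.

For an excursion started with memory $u$, let $\beta(t)_u$ be its expected discounted reward, including all later reward if it enters the goal. Let $K(t)_{uu'}$ be the expectation of $\gamma^{\text{length}}$ times the indicator that it ends with a fall and memory $u'$. Both are affine in $t$, with $\|\beta(t)\|\le H$ and $\|K(t)\|\le\gamma$. The vector of values at the start of rung 0 is $(I-K(t))^{-1}\beta(t)$. Including the step from $q_*$ and the factor $1/2$, the function $f_j$ has the form required by Lemma B.2.

*Comparing the ladders.* Write $f_j([\delta,1])=[\mu_j-h_j,\mu_j+h_j]$ and $D_j=\mu_j-f_j(0)$. Take $t_1=0$ and $t_2,t_3,t_4\in[\delta,1]$. This MDP is feasible, so its optimal policies are feasible. They reach $x_*$, play $\mathtt b$ there, and play $\mathtt a$ in the ladders. Hence $V(x_*)=f_3(t_3)+f_4(t_4)$.

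Changing an optimal policy to play $\mathtt a$ at $x_*$, and optimally afterwards, makes it infeasible. The changed policy is therefore not $\eta$-greedy, and
$$f_1(0)+f_2(t_2)\ \le\ V(x_*,\mathtt a)\ <\ f_3(t_3)+f_4(t_4)-\eta .$$
Choose $t_2$ to maximize $f_2$, and $t_3,t_4$ to minimize $f_3,f_4$. This gives
$$D_1>(\mu_1+\mu_2-\mu_3-\mu_4)+h_2+h_3+h_4+\eta .$$
Add this inequality to the three symmetric ones, in which ladder 2, 3 or 4 has parameter 0. The $\mu_j$ cancel, leaving
$$\sum_jD_j>3\sum_jh_j+4\eta .$$
So $D_j>3h_j+\eta$ for some $j$. Lemma B.2 gives $|U|>\Lambda$ and $\eta<D_j\le6H^23^{-\Lambda}$. $\square$

### B.3 Reward Shaping for Unrestricted Policies

Here and in Appendix B.4 we first allow rewards outside $[-1,1]$. At the end, the rewards and the margin are divided by a bound on the absolute reward.

*Proof of Theorem 4.1.* The machine simulates the parity automaton, so it knows the current state in $X$.

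*Safety.* This is the penalty argument of Miller et al. (2024). Call $x\in X$ *dead* if its automaton state has empty language. A run satisfies $T$ exactly when it avoids dead states. Pay $-P$ at dead states, where $P=(H+2)(\gamma p)^{-N-1}$, and pay $r$ elsewhere. Then $V\ge0$ on $W$.

The complement of $W$ is obtained from the dead states in at most $N$ rounds, each adding the states at which every action may lead to a state already obtained. So from outside $W$, every policy reaches a dead state within $N$ steps with probability at least $p^N$. An action that may leave $W$ thus has value at most $H-P(\gamma p)^{N+1}=-2$. Every $(\epsilon/H)$-greedy policy therefore stays in $W$, where the shaped reward equals $r$. It is feasible and $\epsilon$-optimal. The margin after scaling is $\epsilon/(HP)$.

*The general machine.* Let
$$k=\lceil H\ln(3H/\epsilon)\rceil,\qquad \kappa=(H+2)(\gamma p)^{-(k+N^2+N)},$$
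$$L=N\lceil p^{-N}\ln(6N\kappa/\epsilon)\rceil,\qquad P=\kappa\gamma^{-2L},\qquad \eta=\epsilon/(3H).$$
For the first $k$ steps the machine pays $r$. In the second phase it keeps a partial map $\tau$ from $X$ to $A$, initially empty. A step at $x$ with action $a$ is handled as follows.

- If $x\notin\operatorname{dom}\tau$, the step is a *discovery*. The machine sets $\tau(x)=a$ and pays 0.
- If $x\in\operatorname{dom}\tau$ and $a\ne\tau(x)$, the step is a *deviation*. The machine pays $-(NP+2)$, and pays 0 forever after.
- Otherwise, the machine pays $-P$ if the last discovery was exactly $2L$ steps ago and the largest priority seen from $L$ to $2L$ steps after it is odd. In all other cases it pays 0.

This takes $O\big(dk+d^2L(|A|+1)^N\big)=2^{O(n)}$ memory states. The margin after scaling will be $\eta/(NP+2)=2^{-2^{O(n)}}$.

There are at most $N$ discoveries, so a continuation without deviations earns at least $-NP$. A deviation is therefore never $\eta$-greedy, and we consider only policies that do not deviate.

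Let $M_\tau$ be the product MDP in which all actions at each $x\in\operatorname{dom}\tau$ behave like $\tau(x)$. Call $(x,\tau)$ *viable* if the parity condition can be met almost surely from $x$ in $M_\tau$. By Proposition 2.1, this holds exactly when some total extension of $\tau$, used as a stationary policy, meets it almost surely from $x$. Three facts follow.

1. $(x,\emptyset)$ is viable if and only if $x\in W$.
2. If $(x,\tau)$ is viable and $x\in\operatorname{dom}\tau$, then $(x',\tau)$ is viable for every successor $x'$ under $\tau(x)$.
3. If $x\notin\operatorname{dom}\tau$, then $(x,\tau)$ is viable if and only if $(x,\tau[x\mapsto a])$ is viable for some $a$.

*A discovery that produces a viable pair has action value at least $-\epsilon/3$.* Follow a total extension that wins almost surely. Every bottom strongly connected component (BSCC) it can reach has an even largest priority. After any discovery, the run fails to enter a BSCC within $L$ steps with probability at most $(1-p^N)^{L/N}\le\epsilon/(6N\kappa)$. The same bound holds for missing the largest priority of that BSCC in the next $L$ steps. Each of the at most $N$ discoveries thus causes a penalty with probability at most $\epsilon/(3N\kappa)$. The discounted size of such a penalty is at most $P\gamma^{2L}=\kappa$.

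*A discovery that produces a non-viable pair $(x,\tau)$ has action value at most $-(H+2)(\gamma p)^{-k}$.* Some path of at most $N$ steps from $x$ follows $\tau$ and ends either

- at a state $x'\notin\operatorname{dom}\tau$ such that $(x',\tau)$ is not viable, or
- in a BSCC of $\tau$ inside $\operatorname{dom}\tau$ whose largest priority is odd.

Otherwise the agent could follow $\tau$ until it leaves $\operatorname{dom}\tau$ and then switch to a winning policy of $M_\tau$, which would win almost surely.

In the first case, by fact 3, every action at $x'$ again produces a non-viable pair, and the argument repeats. It is used at most $N$ times. So under any policy, with probability at least $p^{N^2}$, the last discovery occurs within $N^2$ steps and the run enters an odd BSCC at most $N\le L$ steps after it. With conditional probability at least $p^N$, the largest priority of this BSCC is then seen between $L$ and $2L$ steps after that discovery. No reward in the second phase is positive, so the action value is at most
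$$-P\gamma^{2L+N^2}p^{N^2+N}\le-(H+2)(\gamma p)^{-k}.$$

*Greedy policies are feasible.* In the first phase, states in $W$ have value at least $-\epsilon/3$. After an action that may leave $W$, the state at time $k$ is outside $W$ with probability at least $p^k$. Such an action has value at most $H-(H+2)=-2$. Since $\eta\le1/3$, an $\eta$-greedy policy stays in $W$ until time $k$. By the two bounds above and facts 1–3, the current pair then remains viable forever.

Consider a finite history of this policy that ends with a discovery, and fix a winning total extension of its map $\tau$. Runs that continue this history with no further discovery follow that extension, so those among them that violate $T$ have probability 0. Every run has a last discovery, and there are countably many finite histories. The policy is therefore feasible.

*Greedy policies are $\epsilon$-optimal.* Following a feasible policy $\sigma'$ for $k$ steps and then playing optimally earns shaped reward at least $J(\sigma')-\gamma^kH-\epsilon/3\ge J(\sigma')-2\epsilon/3$. An $\eta$-greedy policy $\sigma$ loses at most $\eta H=\epsilon/3$ more. Its shaped reward is at most $J(\sigma)$, because $r\ge0$. Hence $J(\sigma)\ge J(\sigma')-\epsilon$. $\square$

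### B.4 Reward Shaping with Resets

*Proof of Theorem 5.1.* The machine has a main mode and a family of *audits*. An audit lasts polynomially many steps, after which the machine pays 0 forever. The machine counts the steps of an audit and multiplies a payment at step $i$ by $\gamma^{-i}$, so we may ignore discounting inside audits. The *value* of an audit, or of a test within it, is its optimal expected total payment. The agent communicates a bit by playing or not playing a designated action. The resulting move of the environment is irrelevant, since every use of the environment below begins with a reset.

*Sampling an edge.* To sample $e=(q,a,q')$, the machine resets and draws $I$ uniformly from $\{1,\dots,n\}$. For $n$ steps it displays a uniformly random action in its memory. If the agent plays a different action, the audit ends with a fine that exceeds the sum of the absolute values of all other payments along any play of the audit. An optimal agent therefore obeys. The sample is 1 if the $I$th transition is $e$, and 0 otherwise. Repeated samples are independent and have mean
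$$z_e=\frac{\Delta(q,a)(q')}{n|A|}\sum_{i=0}^{n-1}\Pr[\text{the uniformly random policy is at }q\text{ at time }i].$$
So $z_e>0$ exactly when $e$ is live. For reachable $q$, we have $\Delta(q,a)(q')=z_e/\sum_{q''}z_{(q,a,q'')}$.

Let $\theta\in(0,1)$, to be fixed later. In each setting we encode the description of $M$ by a string of bits and give a test for each claim about one bit. A true claim will have value in $[-\theta,0]$, and a false claim will have value at most $-1$.

*Tests in setting (G).* The bits say which edges are live. A live edge has $z_e\ge z_{\min}=(p/|A|)^n/n$. To test the claim that $e$ is not live, take one sample $Z$ and pay $-Z/z_{\min}$. This has value 0 if the claim is true and at most $-1$ otherwise.

To test the claim that $e$ is live, let $m=\lceil\log_4(1/\theta)\rceil$. The agent names an integer $j$ with $0\le j\le\lceil\log_2(1/z_{\min})\rceil$. The machine takes $2m$ samples $Z_i$ and pays $-\prod_i(1-2^jZ_i)$. To compute this it need only count the samples equal to 1. The expected payment is $-(1-2^jz_e)^{2m}\le0$. It equals $-1$ if $z_e=0$. If $e$ is live, some $j$ has $2^jz_e\in(1/2,1]$, and the value is at least $-4^{-m}\ge-\theta$.

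*Tests in setting (P).* Each $z_e$ is a rational with denominator at most $E=n|A|^n2^{bn^3|A|}$. Let $c$ be the least integer with $2^c>2E^2$, and put
$$\kappa=\frac1{E\,2^{c+2}},\qquad w_e=\frac{z_e}2+\kappa\in(0,1).$$
The difference between $z_e/2$ and a multiple of $2^{-c}$ is either 0 or at least $2\kappa$ in absolute value. Thus $w_e$ is at distance at least $\kappa$ from every such multiple. Distinct fractions with denominators at most $E$ differ by at least $1/E^2$. So the dyadic interval of length $2^{-c}$ that contains $w_e$ determines $z_e$, which can be recovered in polynomial time by continued fractions.

Let $\psi_0(x)=x/2$ and $\psi_1(x)=1-x/2$. Each dyadic interval of length $2^{-c}$ is the image of $[0,1]$ under a unique composition of $c$ of these maps. Call the indices of this composition the *code* of the interval. Our bits are the codes of the intervals that contain the numbers $w_e$.

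Take the least $m\ge c$ with $4^{-m}\le\theta\kappa^2$. In a test, the machine holds a single bit, starting with a fair coin $B_0$. In round $j=1,\dots,m$ the agent supplies a bit $i_j$. If $B_{j-1}=0$, then $B_j=i_j$. If $B_{j-1}=1$, then $B_j$ is a fresh fair coin. The bits $i_m,\dots,i_{m-c+1}$ stand for the code, and the machine fixes the one under test to its claimed value. After round $m$, it takes two samples $Z_1,Z_2$ of $e$ and sets $S_l=Z_l/2+\kappa$. The total payment is
$$\frac1{\kappa^2}\Big(4^{-m-1}+\sum_{j=0}^{m-1}4^{j-m}B_j-B_m+2B_mS_1-S_1S_2\Big).$$
Each term is paid as soon as it is known, so earlier bits $B_j$ need not be stored.

By backward induction, some optimal strategy chooses $i_j$ as a function of $j$ and $B_{j-1}$. The choice matters only when $B_{j-1}=0$, so this strategy is a fixed string $i_1,\dots,i_m$. For such a string, the means $x_j=\mathbb E[B_j]$ satisfy $x_0=1/2$ and $x_j=\psi_{i_j}(x_{j-1})$. For either value of $i_j$,
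$$x_j(1-x_j)=\tfrac14\big(x_{j-1}(1-x_{j-1})+x_{j-1}\big).$$
Hence $x_m(1-x_m)=4^{-m-1}+\sum_{j<m}4^{j-m}x_j$, and the expected payment is exactly
$$-(x_m-w_e)^2/\kappa^2 .$$
Over all strings, $x_m$ ranges over the midpoints of the dyadic intervals of length $2^{-m}$, and it lies in the interval with code $i_m,\dots,i_{m-c+1}$. If the claim is true, the agent can achieve $|x_m-w_e|\le2^{-m}$, so the value lies in $[-\theta,0]$. If it is false, $x_m$ and $w_e$ lie in different intervals of length $2^{-c}$. Then $|x_m-w_e|\ge\kappa$, and the value is at most $-1$.

*Auditing an action.* Compose $C$ with a circuit that decodes the description from our bits, and push all negations to the inputs. This gives a circuit of polynomial size $s$, independent of $\theta$, made of binary AND and OR gates over literals. It has one output for each statement "$a$ is allowed at $(q,y)$".

The audit of $(q,y,a)$ starts at the corresponding output. At an OR gate the agent picks a child. At an AND gate the machine picks a child uniformly at random. At a literal the machine runs its test. By induction, a true gate has value in $[-\theta,0]$, and a false gate of height $h$ has value at most $-2^{-h}$. Writing $x=(q,y)$, the audit value $\alpha(x,a)$ therefore lies in $[-\theta,0]$ if $a$ is allowed, and is at most $-2^{-s}$ otherwise. During the walk the machine stores only the current gate and the step count.

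*The main mode.* Set
$$P=2^s(H+2),\qquad\theta=\frac\epsilon{4PH},\qquad\xi=\frac\epsilon{4H^2},\qquad\eta=\frac\epsilon{4H}.$$
In the main mode the machine tracks $y$ and pays $r$. After each action, with probability $\xi$, it resets and audits that action, with all payments multiplied by $P/(\gamma\xi)$. With $\bar\gamma=\gamma(1-\xi)$, the values in the main mode satisfy
$$V(x,a)=r(q,a)+P\alpha(x,a)+\bar\gamma\,\mathbb E[V(x')]. \tag{2}$$
Since $\alpha\le0$, we have $V(x)\le H$. Playing allowed actions shows that $V(x)\ge-P\theta H=-\epsilon/4$. An action that is not allowed has value at most $1-(H+2)+\gamma H=-2$, so it is not $\eta$-greedy.

Deployment stays in the main mode. Every history that has positive probability under deployment also has positive probability in the shaped MDP. A deployed $\eta$-greedy policy $\sigma$ therefore plays only $\eta$-greedy actions, and these are allowed.

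Let $x_0$ be the initial state. Summing (2) along the runs of $\sigma$, and using $\alpha\le0\le r$, gives $V(x_0)\le J(\sigma)+\eta H$. For any policy $\sigma'$ that plays only allowed actions, (2) gives
$$V(x_0)\ \ge\ J(\sigma')-\sum_{i\ge0}(\gamma^i-\bar\gamma^i)-P\theta H\ \ge\ J(\sigma')-\xi H^2-\epsilon/4 .$$
Hence $J(\sigma)\ge J(\sigma')-3\epsilon/4$.

A memory state consists of a constant number of registers, each with polynomially many values. Every reward is bounded in absolute value by $(2/\gamma)^{\mathrm{poly}}$. Scaling the rewards into $[-1,1]$ gives the stated bounds. $\square$

### B.5 Consequences for ω-regular Constraints

*Proof of Corollary 5.2.* Let $k=\lceil H\ln(2H/\epsilon)\rceil$, so that $\gamma^kH\le\epsilon/2$. Let $Y$ be the parity automaton together with a step counter that stops at $k$. We define shields from the reachable part of $M$, allowing all actions wherever the rules below do not apply. They have polynomial size by Proposition 2.1.

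In setting (G), at states of $W$ before time $k$, allow the actions whose successors all lie in $W$. From time $k$ on, allow only the action of $\sigma_g$ there. If $M$ is feasible, every policy that obeys this shield is feasible. Every feasible policy obeys it during the first $k$ steps.

In setting (P), let $v(x)$ be the maximal acceptance probability from $x\in X$. Before time $k$, allow the actions for which $\mathbb E[v(x')]=v(x)$. From time $k$ on, allow only the action of $\sigma_g$. A policy that obeys this shield satisfies $T$ with probability $\mathbb E[v(x_k)]=v(x_0)$. Under any policy, $v(x_i)$ is a supermartingale and the acceptance probability is at most $\mathbb E[v(x_k)]$. So every policy with maximal acceptance probability obeys the shield during the first $k$ steps.

In both settings, switching a competing policy to $\sigma_g$ at time $k$ makes it obey the shield and costs at most $\epsilon/2$. Apply Theorem 5.1 with accuracy $\epsilon/2$. $\square$

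*Proof of Proposition 5.3.* Use the MDPs of Appendix B.2 with parameters $(0,\delta,\delta,\delta)$ and $(\delta,\delta,0,\delta)$. For fairness we have $q_*=q_0$. At the initial state $x_0$, the difference $V(x_0,\mathtt b)-V(x_0,\mathtt a)$ must exceed $\eta$ in the first MDP and be less than $-\eta$ in the second.

A ladder with parameter $\delta$ has the same law as one that secretly chooses, at the start of each excursion, parameter 1 with probability $\delta$ and parameter 0 otherwise. Under any policy and any resetting machine, the two shaped MDPs can therefore be coupled so that they differ within $i+1$ steps with probability at most $(i+1)\delta$. Each action value at $x_0$ differs between them by at most $\sum_i2(i+1)\delta\gamma^i=2\delta H^2$. Hence $2\eta<4\delta H^2$. $\square$
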